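# The Value of a Common Clock for Power-aware Buffering in Data Collection Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power a sensor network can save by synchronizing its buffers. The network is a data collection tree with $n$ nodes, independent Poisson arrivals and arbitrary packet size distributions. Each transmission has a wake-up cost, and stored data have a linear memory cost that is the same at every node. Per-byte energy, which buffering cannot change, is excluded. We consider stationary schemes and call a scheme asynchronous if sibling subtrees evolve independently, as they do with no common clock and no downlink control.

We prove that on every instance a local rule, built from size thresholds, free-running timers and immediate relaying, is within a universal constant of the best asynchronous scheme. On any given tree, the worst-case ratio (over link costs and traffic) between the best asynchronous and the best unrestricted total power is $\Theta(\sqrt S)$, where $S$ is the Horton–Strahler number. With identical nodes, the worst case over trees is $\Theta(\sqrt{\log n})$. Plain fixed-size buffering is always within $O(\log n)$ of optimal. For the life span of identical nodes, which is set by the most heavily loaded node, the worst-case ratio is far larger: it lies between $\Omega(\sqrt n/\log n)$ and $O(\sqrt n)$.

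## 1 Introduction

A battery-powered sensor pays a fixed amount of energy whenever it wakes its radio. It can spread this cost over several packets by buffering them, but it must then keep memory powered. In a data collection tree every node faces this choice, and the output of each node is part of the input of the next.

Ling, Chen and Chen [2010] analyzed two rules for a node with Poisson arrivals and random packet sizes. The *fixed-size* scheme transmits when the buffer reaches a threshold, and the *fixed-interval* scheme transmits periodically. They recommended the latter as the more robust to size variation, and extended its analysis to a parent with several independently transmitting children. Their nodes use radio-triggered wake-up, which avoids the expense of time synchronization. This leaves two questions open. What is the best way to buffer in a whole tree of unsynchronized nodes? And what does the network lose by not synchronizing?

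The single-node problem belongs to the theory of stochastic clearing systems [Stidham 1974] and shipment consolidation [Higginson and Bookbinder 1994]. On trees, the known stochastic guarantees use coordination. Mari et al. [2024] gave a centralized policy for multi-level aggregation of unit Poisson requests, with a reported ratio of 210 to the offline optimum. Lu, Ren and Liu [2026] reduced the ratio to below 2.111. Both use nested periods on a shared clock, a device familiar from Roundy's [1985] work on inventories. Local and coordinated inventory rules were compared by Axsäter and Rosling [1993].

Distributed aggregation has mainly been studied under adversarial arrivals. Khanna, Naor and Raz [2002] gave competitive bounds that depend on the height of the tree. Brito, Koutsoupias and Vaya [2012] obtained tight bounds for an asynchronous model. Pignolet, Schmid and Wattenhofer [2010] obtained tight bounds for oblivious algorithms, whose ratio is unbounded even on chains. Becchetti et al. [2009] studied synchronous and asynchronous aggregation under deadlines. Lower bounds of this kind rely on the algorithm's ignorance of its input. They do not say what a clock is worth when the traffic statistics are known.

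In this paper we answer both questions in the model of Ling et al., up to constant factors for total power and a logarithmic factor for life span. Here power means wake-up and memory power, and schemes are stationary.

1. **One local rule suffices.** On every instance, a *relay scheme* is within a factor 128 of the best asynchronous scheme (Theorem 3). This yields a formula for the asynchronous optimum up to constants (Corollary 2).
2. **Branching determines the value of a clock.** On every tree, the worst-case loss in total power from asynchrony, over link costs and traffic, is $\Theta(\sqrt S)$. Identical nodes and unit packets already force $\Omega(\sqrt{\log n})$ on some trees (Theorem 4).
3. **The fixed-size scheme is the robust one.** It is within $O(\log n)$ of optimal for all size distributions (Theorem 2). The unsynchronized fixed-interval scheme has no such guarantee (Section 4.2).
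4. **A clock can extend life span polynomially.** With identical nodes the gain is $\Omega(\sqrt n/\log n)$ on complete binary trees with suitable traffic, and never more than $O(\sqrt n)$ (Theorem 5).

The lower bounds hold even if each node knows all future arrivals in its own subtree. The main new tool is Theorem 1. A subtree that transmits rarely must have a widely fluctuating content. Independent fluctuations partly cancel when subtrees merge, and we show that all such cancellation must be paid for in stored data. We have not tried to optimize constants.

Section 2 gives the model and the basic inequalities. Section 3 analyzes the fixed-size and relay schemes. Section 4 compares total power, Section 5 treats life span, and Section 6 concludes.

## 2 Background

The network is a tree with $n$ nodes and root $o$. Each node $v$ has an uplink to its parent, and the uplink of $o$ leads to the sink. Let $T_v$ consist of $v$ and its descendants. Node $u$ generates packets at Poisson rate $\lambda_u\ge0$, with i.i.d. sizes distributed as $Y_u>0$. All arrivals and sizes are independent. No moment condition is imposed.

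Transmissions are instantaneous. Within one instant children act before their parents, so data may cross several links at once. A transmission by $v$ costs $K_v\ge0$, even if the message is empty. This covers the wake-ups at both ends of the link.

As in the analysis of Ling et al., memory power is proportional to the amount stored. We choose units in which the coefficient is 1. Per-byte energy for sending, receiving, reading and writing is the same under all schemes and is omitted.

**Definition 1.** A *scheme* is a random schedule of transmissions in which nodes send only data that they hold. The transmissions and buffer contents, broken down by origin, are jointly stationary with the arrivals. Let $r_v$ be the transmission rate of $v$, let $X_v(t)$ be its content after all events at time $t$, and let $H_v=E X_v(0)$. We assume that $r_v$ and $H_v$ are finite. The *total power* is
$$P=\sum_v K_vr_v+H,\qquad H=\sum_v H_v .$$

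A scheme may randomize, send part of a buffer, and use knowledge of the future.

**Definition 2.** A scheme is *asynchronous* if, for each node, the histories (arrivals, transmissions and contents) of its children's subtrees are mutually independent.

This holds whenever each node acts on the arrivals and private randomness in its own subtree, including timers with independent phases. It excludes a shared time origin and polling by parents. Let $P^*$ and $P^{AS}$ be the infima of $P$ over all schemes and over asynchronous schemes.

**Definition 3.** The *Horton–Strahler number* of a leaf is 1. That of any other node is the largest number among its children, plus 1 if this largest number occurs at least twice. We write $S$ for the number of the root. It satisfies $S\le\log_2(n+1)$.

We often let each non-leaf node select one *trunk child*. The links from trunk children to their parents partition the nodes into *trunk paths*, each running upward from a leaf.

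| Symbol | Meaning |
|---|---|
| $K_v,\ r_v$ | wake-up cost and transmission rate of $v$ |
| $H_v,\ H$ | mean content of $v$ and of the network |
| $Q_v$ | content of $T_v$ at time 0 |
| $\Lambda_U(b)$ | traffic of a node set $U$, counted in buffers of size $b$ |
| $\beta(U,r)$ | buffer size matched to transmission rate $r$ |

*Table 1. Notation.*

For a node set $U$ define
$$\Lambda_U(b)=\sum_{u\in U}\lambda_u\,E\min(Y_u/b,1),\qquad b\ge0,$$
where $\min(y/0,1)=1$. This function is continuous, nonincreasing and tends to 0. It also satisfies
$$\Lambda_U(b/\alpha)\le\alpha\Lambda_U(b)\qquad(\alpha\ge1).\tag{1}$$
Put
$$\beta(U,r)=\min\{b\ge0:\Lambda_U(b)\le16r\}.$$
If $U\subseteq T_v$ generates any traffic, stationarity forces $r_v>0$. Hence $\beta(U,r_v)$ is always defined.

**Lemma 1.** *Consider any scheme, and let $U\subseteq T_v$ and $b=\beta(U,r_v)$. Let $Z$ be the amount of data from $U$ held in $T_v$ at time 0, and let $Z'$ be an independent copy. Then*
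$$EZ\ge b/2,\qquad \Pr(|Z-Z'|\ge b/2)\ge1/4 .$$

*Proof.* Assume $b>0$, so that $\Lambda_U(b)=16r_v$. Let $A$ be the amount generated by $U$ in $(0,\tau]$, where $\tau=1/(4r_v)$. Since $1-4^{-x}\ge\frac34\min(x,1)$,
$$\Pr(A<b)\le4E\,4^{-A/b}\le4\exp\left(-\tfrac34\tau\Lambda_U(b)\right)=4e^{-3}<\tfrac14 .$$
The probability that $v$ transmits in $(0,\tau]$ is at most $1/4$. So with probability at least $1/2$ we have $Z(\tau)\ge Z(0)+b$. By stationarity, $EZ\ge b/2$.

On the same event, $Z(0)$ and $Z(\tau)$ cannot both lie in a given open interval $J$ of length $b$. Thus $2\Pr(Z\in J)\le1+\frac12$. Condition on $Z'$ and center $J$ at $Z'$. ∎

Let primes refer to an independent copy of the entire network. For $t\ge0$ define
$$p_v(t)=\Pr(|Q_v-Q_v'|>t),\qquad \varepsilon_v(t)=\Big(\sum_{c\text{ child of }v}p_c(t)-p_v(t)\Big)^+ .$$
Here $p_v(t)$ measures the fluctuation of $T_v$ at scale $t$, and $\varepsilon_v(t)$ is the amount of fluctuation that disappears at $v$.

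**Theorem 1.** *Every asynchronous scheme satisfies*
$$\int_0^\infty\Big(p_o(t)+\sum_v\varepsilon_v(t)\Big)\,dt\le5H .$$

The proof is in the Appendix. The constant does not depend on the tree, which is what allows contributions from all levels to be added.

For a given scheme put $\beta_v=\beta(T_v,r_v)$ and $B_v=\max_{w\in T_v}\beta_w$.

**Corollary 1.** *In an asynchronous scheme, let each non-leaf node select a trunk child with the largest value of $B$. For a trunk path $\pi$, let $B_\pi$ be the value of $B$ at its top node. Then $\sum_\pi B_\pi\le40H$.*

*Proof.* Fix $t\ge0$. On each path with $B_\pi>2t$, take the lowest node $w$ with $B_w>2t$, and let $\mathcal A$ be the set of these nodes. By the choice of trunk children, every proper descendant of such a $w$ has $B\le2t$. Hence no node of $\mathcal A$ lies below another. Also $\beta_w>2t$, so Lemma 1 gives $p_w(t)\ge1/4$.

We claim that for every $v$,
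$$\sum_{w\in\mathcal A\cap T_v}p_w(t)\le p_v(t)+\sum_{w\in T_v}\varepsilon_w(t).$$
This is immediate if $v\in\mathcal A$. Otherwise it follows by induction, using $\sum_cp_c\le p_v+\varepsilon_v$. At the root we obtain
$$\#\{\pi:B_\pi>2t\}\le4\Big(p_o(t)+\sum_v\varepsilon_v(t)\Big).$$
Integrating and applying Theorem 1 gives $\frac12\sum_\pi B_\pi\le20H$. ∎

## 3 Asynchronous Buffering Schemes

### 3.1 Fixed-Size Buffering Scheme

In this scheme node $v$ sends its whole buffer as soon as the buffer is nonempty and holds at least $b_v$. Thus $X_v\le b_v$ at all times. We start with empty buffers and measure long-run averages.

**Lemma 2.** *Suppose $T_v$ is partitioned into sets $U_i$ with $U_i\subseteq T_{z_i}$ and $z_i\in T_v$. Under the fixed-size scheme, $v$ transmits at rate at most $\sum_i\Lambda_{U_i}(b_{z_i})$.*

*Proof.* For a packet of size $y$ generated in $T_v$, let $\hat b$ be the largest threshold on its route up to and including $v$. Give the packet weight $\min(y/\hat b,1)$. Weight is generated at rate at most $\sum_i\Lambda_{U_i}(b_{z_i})$. It therefore suffices to show that every message of $v$ has weight at least 1.

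Choose a packet of the message with the largest $\hat b$, attained at a node $z$. Messages are never split, so the message of $v$ contains the entire message in which this packet left $z$. That message is nonempty and has size at least $b_z$. All its packets have $\hat b=b_z$, so its weight is at least 1. ∎

Two observations connect this scheme with Definition 2.

- With unit sizes, the contents form a finite continuous-time Markov chain, whose law converges. Sibling subtrees are independent at all times. The limit is therefore an asynchronous scheme with the same long-run averages.
- With general sizes, let every node also flush on a private timer of period $\tau$. This gives a stationary asynchronous scheme. Each message of $v$ now has weight at least 1 or contains a message released by a timer. So Lemma 2 holds with an extra term $n/\tau$, which can be made arbitrarily small.

**Theorem 2.** *Let $\ell=1+\lceil\log_2n\rceil$. Given any scheme with rates $r_v$ and mean content $H$, there are thresholds for which the fixed-size scheme has rates at most $32\ell r_v$ and total content at most $2\ell H$. Its optimal total power is therefore at most $32\ell P^*$.*

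*Proof.* Number the nodes in depth-first order, so that each $T_v$ is an interval. Partition $T_v$ into its maximal dyadic intervals, and say that $v$ *uses* them. There are at most two of each length, hence at most $2\ell$.

For each dyadic interval $U$ that is used, let $r(U)$ be the least rate among its users and put $b_U=\beta(U,r(U))$. By Lemma 1, $b_U$ is at most twice the mean amount of data from $U$ held by the given scheme. Each node belongs to at most $\ell$ of these intervals, so $\sum_Ub_U\le2\ell H$.

Assign $U$ to its lowest common ancestor, which lies in $T_v$ for every user $v$. Let $b_z$ be the largest $b_U$ assigned to $z$, or 0 if there is none. The total content is at most $\sum_zb_z\le2\ell H$. By Lemma 2, the rate of $v$ is at most
$$\sum_{U\text{ used by }v}\Lambda_U(b_U)\le2\ell\cdot16r_v .\qquad∎$$

### 3.2 Relay Buffering Scheme

To remove the logarithm we combine a size trigger with a timer, and let a passing message collect the data waiting along its route. Both devices are familiar [Higginson and Bookbinder 1994; Becchetti et al. 2009]. The issue is where to place them.

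A *layout* consists of a choice of trunk children and a division of each trunk path into consecutive *segments*. For a segment $\sigma$ we use the following notation:

- $W(\sigma)$ is the set of non-trunk children of nodes of $\sigma$.
- $U(\sigma)=\sigma\cup\bigcup_{w\in W(\sigma)}T_w$ is the set of nodes whose data enter the path in $\sigma$.
- $\sigma^+$ is the part of the path from the lowest node of $\sigma$ to the top of the path.

**Definition 4.** A *relay scheme* is specified by a layout and a threshold $b_\sigma\ge0$ for each segment. Put $x_\sigma=\Lambda_{U(\sigma)}(b_\sigma)$. If $x_\sigma>0$, the lowest node of $\sigma$ runs a timer with period $1/x_\sigma$ and an independent uniform phase. A node of $\sigma$ sends its whole buffer when

1. the buffer is nonempty and holds at least $b_\sigma$, or
2. its timer fires, or
3. its trunk child transmits.

Under rules 2 and 3 it transmits even if the buffer is empty.

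Each tick empties the whole segment, and a segment with $x_\sigma=0$ stores nothing. By induction from the leaves, the history of $T_v$ is a time-invariant function of the past arrivals and timers in $T_v$. A relay scheme is therefore stationary and asynchronous, and its delays are bounded.

**Lemma 3.** *In a relay scheme, node $v$ transmits at rate at most $2\sum_{\sigma:\,v\in\sigma^+}x_\sigma$. The mean content of a segment $\sigma$ is at most $b_\sigma/2$.*

*Proof.* Every transmission on a trunk path belongs to a *sweep*. A sweep starts by rule 1 or 2 at a node where rule 3 does not apply, and runs to the top of the path. It suffices for the first claim to show that sweeps start in $\sigma$ at rate at most $2x_\sigma$.

A *side batch* of $\sigma$ is a packet generated in $\sigma$ or a nonempty message from a node of $W(\sigma)$. Give a side batch of size $y$ the weight $\min(y/b_\sigma,1)$. Each packet from $U(\sigma)$ appears in exactly one side batch, after a bounded delay. The weight is subadditive in $y$, so weight arrives at mean rate at most $x_\sigma$.

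Data received from a trunk child leave immediately. A sweep started by rule 1 therefore removes side batches of total weight at least 1. Such sweeps start in $\sigma$ at rate at most $x_\sigma$, and the timer adds at most $x_\sigma$.

At time 0, the segment holds only side batches smaller than $b_\sigma$ that arrived after the last tick. The side batches are independent of this timer, and the time since its last tick has mean $1/(2x_\sigma)$. Their mean total weight is thus at most $1/2$, and their mean total size is at most $b_\sigma/2$. ∎

The next lemma fits segments to the rates of a given scheme.

**Lemma 4.** *Fix a scheme and any choice of trunk children. There is a division into segments such that the thresholds $b_\sigma=\beta(U(\sigma),r_{z(\sigma)})$, where $z(\sigma)$ is the top node of $\sigma$, satisfy*
$$\sum_{\sigma:\,v\in\sigma^+}x_\sigma\le64r_v\qquad\text{for every }v.\tag{2}$$

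*Proof.* Let $\rho_v$ be the least rate between $v$ and the top of its path, inclusive. It is nondecreasing up the path. Take as segments the maximal runs on which $\lfloor\log_2\rho_v\rfloor$ is constant, allowing the value $-\infty$.

The top node $z$ of a run has $r_z=\rho_z$, because either it is the top of the path or $\rho$ increases strictly at its parent. A run with value $j$ therefore has $x_\sigma\le16r_z\le16\cdot2^{j+1}$. If $v$ lies in the run with value $k$, the sum in (2) is at most $16\cdot2^{k+2}\le64\rho_v\le64r_v$. ∎

**Theorem 3.** *Given any asynchronous scheme with rates $r_v$ and mean content $H$, there is a relay scheme with rate at most $128r_v$ at every node and mean content at most $108H$.*

*Proof.* Choose trunk children as in Corollary 1, and segments and thresholds as in Lemma 4. The rate bound follows from Lemma 3 and (2). By Lemma 3 it remains to prove
$$\sum_\sigma b_\sigma\le216H.\tag{3}$$
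All random quantities below refer to the given scheme.

Let $\sigma$ be a segment of the path $\pi$, with top node $z$. Since $U(\sigma)\subseteq T_z$, we have $b_\sigma\le\beta_z\le B_\pi$. The amount of data from $U(\sigma)$ held in $T_z$ is
$$Z=R+\sum_{w\in W(\sigma)}Q_w,\qquad 0\le R\le\sum_{v\in\sigma}X_v(0).$$
Lemma 1 and the subadditivity of $\min(|\cdot|,B_\pi/2)$ give
$$\frac{b_\sigma}{8}\le E\min\left(|Z-Z'|,\frac{B_\pi}2\right)\le2\sum_{v\in\sigma}H_v+\sum_{w\in W(\sigma)}\int_0^{B_\pi/2}p_w(t)\,dt.\tag{4}$$

If $v$ has trunk child $c$, the sum of $p_w$ over its other children is at most $\varepsilon_v+p_v-p_c$. These bounds telescope along $\pi$:
$$\sum_{\sigma\subseteq\pi}\ \sum_{w\in W(\sigma)}p_w(t)\le1+\sum_{v\in\pi}\varepsilon_v(t).$$
Sum (4) over all segments, and apply Corollary 1 and Theorem 1:
$$\frac18\sum_\sigma b_\sigma\le2H+\frac12\sum_\pi B_\pi+\int_0^\infty\sum_v\varepsilon_v(t)\,dt\le(2+20+5)H .$$
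This is (3). ∎

Write $K(\sigma^+)=\sum_{v\in\sigma^+}K_v$ and define
$$\Phi=\min_{\text{layouts}}\ \sum_\sigma\ \min_{b\ge0}\left\{b+K(\sigma^+)\Lambda_{U(\sigma)}(b)\right\}.$$

**Corollary 2.** *On every instance, $\Phi/216\le P^{AS}\le2\Phi$. A relay scheme with power at most $2\Phi$ can be found by dynamic programming with $O(n^3)$ one-variable minimizations.*

*Proof.* Lemma 3 gives the upper bound. By (2) and (3), every asynchronous scheme satisfies $\Phi\le216H+64\sum_vK_vr_v$, which gives the lower bound.

For $z\in T_q$, let $F(z,q)$ be the least contribution of the segments inside $T_z$, given that $z$ is the top of a segment whose path has top $q$. That segment is specified by its lowest node $a\in T_z$ and the trunk child $c$ of $a$, if $a$ is not a leaf. There are $O(n)$ choices, and each determines $W(\sigma)$, $U(\sigma)$ and $\sigma^+$. The value of a choice is the term of $\sigma$, plus $F(c,q)$ if $c$ exists, plus $\sum_{w\in W(\sigma)}F(w,w)$. Finally $\Phi=F(o,o)$. ∎

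If $U(\sigma)$ has bandwidth $m=\sum_{u\in U(\sigma)}\lambda_uEY_u$, its term in $\Phi$ is at most $2\sqrt{K(\sigma^+)m}$. This has the square-root form found by Ling et al., but it is paid once per segment instead of once per node.

## 4 Performance Comparison

We now ask how far asynchronous schemes can fall behind synchronized ones, and which of the two basic schemes is safer without a clock.

### 4.1 Comparison between Asynchronous and Synchronized Schemes

In the *synchronized fixed-interval scheme*, all nodes transmit at the ticks of one timer. If the period is $\tau$ and the total bandwidth is $m$, the power is $\sum_vK_v/\tau+m\tau/2$. Its minimum over $\tau$ is
$$P^{SY}=\sqrt{2m\textstyle\sum_vK_v}\ \ge P^* .$$

**Theorem 4.**

*(a) On every instance, $P^{AS}\le\max\{128,\sqrt{128S}\}\,P^*$.*

*(b) Every tree with $S\ge2$ has link costs and arrival rates, with unit packets, for which $P^{AS}\ge\frac1{46}\sqrt{S-1}\,P^{SY}>0$.*

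*(c) For each $L\ge1$ there is an instance with $n=L2^L+1$ nodes, unit packets and all $K_v=1$, for which $P^{AS}\ge\frac1{79}\sqrt{\log_2n}\,P^{SY}>0$.*

*Proof.* (a) Take any scheme. Let each non-leaf node select a trunk child with the largest Horton–Strahler number. This number increases strictly across every non-trunk link, so each node belongs to $U(\sigma)$ for at most $S$ segments.

Choose segments and thresholds by Lemma 4. By Lemma 1, $b_\sigma$ is at most twice the mean amount of data from $U(\sigma)$ in the network. Hence $\sum_\sigma b_\sigma\le2SH$.

Now run the relay scheme with thresholds $b_\sigma/\alpha$, where $\alpha\ge1$. By (1), (2) and Lemma 3, its rates are at most $128\alpha r_v$ and its mean content is at most $SH/\alpha$. Take $\alpha=\max\{1,\sqrt{S/128}\}$.

(b) Let $L=S-1$. Suppose a node has number at least $k+1$, where $k\ge1$. In its subtree, take a lowest node with number at least $k+1$. This node has two children with number $k$. Call it a *fork of level $k$*, mark the two children, and repeat from each of them with $k-1$. When $k=0$, make one node of the current subtree a source of unit packets at rate 1.

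Start from the root with $k=L$. This produces $2^L$ sources and $2^{L-k}$ forks of level $k$ for $1\le k\le L$. A marked child of a level-$k$ fork has $m=2^{k-1}$ sources in its subtree. Give its uplink cost $m$. All other costs and arrival rates are zero. Then $\sum_vK_v=L2^L$ and $P^{SY}=2^L\sqrt{2L}$.

Consider any asynchronous scheme, with the trunk paths of Corollary 1. At a fork with marked children $c_1,c_2$, put $r=r_{c_1}+r_{c_2}$. At least one of these children is the top of a trunk path, and different forks give different paths. Corollary 1 therefore yields
$$P\ge\sum_{\text{forks}}\left(mr+\tfrac1{40}\min(B_{c_1},B_{c_2})\right).\tag{5}$$

Each term is at least $m/16$. This is clear if $r\ge m/16$. Otherwise, since $\Lambda_{T_{c_i}}(b)=m\min(1/b,1)$, we have $B_{c_i}\ge\beta_{c_i}\ge m/(16r)$. The term is then at least
$$mr+\frac{m}{640r}\ge\frac m{\sqrt{160}}\ge\frac m{16}.$$
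Summing over forks gives $P\ge L2^L/32$. Hence $P^{AS}/P^{SY}\ge\sqrt L/(32\sqrt2)\ge\sqrt L/46$.

(c) Take the complete binary tree of height $L$, with a source of unit packets at rate 1 at each leaf. Replace each link between two nodes that has $m$ leaves below it by a chain of $m$ links. Give every link cost 1. Then $n=L2^L+1\le4^L$ and $P^{SY}\le2^L\sqrt{3L}$.

Regard each branching node as a fork. Choose a node of least rate on each of its two incoming chains, and let $r$ be the sum of these two rates. The two chains cost at least $mr$, so (5) holds. If $r<m/16$, the chosen nodes show that $B_{c_i}\ge m/(16r)$. As before, $P^{AS}\ge L2^L/32$. The ratio is at least $\sqrt L/(32\sqrt3)\ge\sqrt{\log_2n}/79$. ∎

On chains, stars and caterpillars we have $S\le2$, so synchronization and foresight together save only a constant factor. On repeatedly branching trees the saving can be unbounded, and a single common period already attains its worst-case order. In particular, no asynchronous scheme has a constant guarantee like those of Mari et al. and Lu et al.

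### 4.2 Comparison between Fixed-Size and Fixed-Interval Schemes

Suppose every node transmits periodically, with its own period and an independent uniform phase. Data then wait half a period on average at every node. The optimal power is $\sum_v\sqrt{2K_vm_v}$, where $m_v$ is the bandwidth of $T_v$. Two examples show that Theorem 2 has no counterpart for this scheme.

1) *A chain.* Let all $K_v=1$, with one source of unit packets at rate 1 at the far end. The fixed-interval power is $\sqrt2\,n$. Use threshold $\sqrt n$ at the source and 0 elsewhere. By Lemma 2 the fixed-size power is at most $2\sqrt n$, so the ratio is at least $\sqrt{n/2}$.

2) *Variable sizes.* Take one node with $K=\lambda=EY=1$. Let $Y=p^2$ with probability $1-p$, and let $Y$ take one large value otherwise. The fixed-interval power is $\sqrt2$. Since $\Lambda(p)\le2p$, threshold $p$ gives power at most $3p$. The ratio is unbounded as $p\to0$.

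More generally, $\Phi$ depends on the sizes only through expectations of concave functions. A mean-preserving spread of the sizes can therefore never increase it.

These conclusions differ from the recommendation of Ling et al. Their calculation of the fixed-size memory cost treats the number of packets in a cycle as independent of the sizes that determine it. None of our results uses that calculation.

## 5 Effect of a Common Clock on Life Span

Suppose that all nodes have the same hardware and battery. Charge one unit for each wake-up, whether to send or to receive. Other fixed positive charges affect only the constants. The *peak power* of a scheme is
$$M=\max_v\Big(r_v+\sum_{c\text{ child of }v}r_c+H_v\Big).$$
Following Ling et al., we measure the life span of a node by its battery energy divided by its mean power. The shortest life span in the network is then proportional to $1/M$.

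**Theorem 5.**

*(a) Given any scheme with peak power $M$, some fixed-size scheme has peak power at most $18\sqrt n\,M$.*

*(b) Take the complete binary tree with $N=2^L$ leaves, in which each leaf generates unit packets at rate 1 and other nodes generate nothing. The synchronized fixed-interval scheme with period 1 has peak power at most 3. Every asynchronous scheme has*
$$M\ge\frac{\sqrt N}{16(L+1)} .$$

*Proof.* (a) Use thresholds $b_v=\beta_v/\sqrt n$. By Lemma 2 and (1), the new rate of $v$ is at most $16\sqrt n\,r_v$. By Lemma 1, $b_v\le2H/\sqrt n\le2\sqrt n\,M$. Adding the two contributions proves the claim.

(b) Under the synchronized scheme a leaf uses power $3/2$ and every other node uses power 3.

Consider an asynchronous scheme with peak power $M$, and set
$$\eta=\frac1{4(L+1)},\qquad\theta=\frac{\eta^2}M,\qquad\tau_0=\frac\eta{4M}.$$
Let $O_v(\tau)$ and $I_v(\tau)$ be the amounts of data that leave and enter $v$ during $(0,\tau]$. Define
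$$f_v(\tau)=1-E\,e^{-\theta O_v(\tau)} .$$
By stationarity and the subadditivity of $1-e^{-x}$, we have $f_v(2\tau)\le2f_v(\tau)$. Since $I_v(\tau)\le O_v(\tau)+X_v(\tau)$, we also have
$$1-E\,e^{-\theta I_v(\tau)}\le f_v(\tau)+\theta H_v\le f_v(\tau)+\eta^2.\tag{6}$$

We construct a descending path $v_0=o,v_1,\dots,v_L$ such that
$$f_{v_j}(2^j\tau_0)\le\eta/4+2j\eta^2.\tag{7}$$
At the root, $f_o(\tau_0)\le r_o\tau_0\le\eta/4$.

Suppose that (7) holds at $v=v_j$. Write $\tau=2^j\tau_0$ and $a=f_v(\tau)+\eta^2$. Then $a\le\eta/4+(2L+1)\eta^2\le\eta$. If $j<L$, the outputs of the two children $c_1,c_2$ are independent, so (6) gives
$$1-(1-f_{c_1}(\tau))(1-f_{c_2}(\tau))\le a .$$
Let $v_{j+1}$ be the child with the smaller value, and call that value $f$. Then $2f-f^2\le a$, which also implies $f\le a$. Consequently
$$f_{v_{j+1}}(2\tau)\le2f\le a+a^2\le f_v(\tau)+2\eta^2 .$$
This proves (7) for $j+1$.

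The input of the leaf $v_L$ is Poisson. There (6) and (7) give
$$1-\exp\left(-N\tau_0(1-e^{-\theta})\right)\le\eta .$$
Since $\eta\le1/4$, it follows that $N\tau_0(1-e^{-\theta})\le2\eta$. Using $1-e^{-\theta}\ge\frac12\min(\theta,1)$, we obtain $N\min(\eta^2/M,1)\le16M$. Therefore
$$M\ge\min\left(\frac{\eta\sqrt N}4,\frac N{16}\right)=\frac{\sqrt N}{16(L+1)} .\qquad∎$$

The contrast with Theorem 4 comes from where the data wait. With a common clock they can stay spread over the leaves until all branches transmit together. Without one, independent streams must be combined at inner nodes, and some of those nodes must store a great deal or wake very often.

Restoring the per-byte energy adds the same amount at each node under every scheme, so all our upper bounds on ratios remain valid. The lower bounds persist in the limit of light traffic. If arrival rates and packet sizes are both multiplied by $s$, then after rescaling time, wake-up and memory power are multiplied by $s$ and per-byte power by $s^2$. When per-byte energy dominates, as in the numerical example of Ling et al., the possible gain is correspondingly small.

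## 6 Conclusion and Future Work

For independent Poisson traffic on a tree, with wake-up costs and a common linear memory cost, thresholds, private timers and relaying match every stationary asynchronous scheme up to a constant in total power. In the worst case, a common clock is worth a further factor $\Theta(\sqrt S)$ in total power. For identical nodes it is worth a factor $\sqrt n$ in life span, up to a logarithm.

Three questions remain. The worst-case ratio of the unmodified fixed-size scheme lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$, and its exact order is unknown. The two bounds of Theorem 5 differ by a logarithmic factor. Finally, we have treated a common clock as either free or absent. Charging for the correction of clock drift would show when its benefit exceeds its cost.

## Appendix

We first record a classical identity for symmetric random variables, together with a tail estimate. For a random variable $A$, write $p_A(t)=\Pr(|A|>t)$.

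**Lemma 5.** *Let $A$ and $C$ be independent, symmetric and integrable, and let $\delta=E\min(|A|,|C|)$. Then*
$$E|A+C|=E|A|+E|C|-\delta,\qquad\int_0^\infty(p_A+p_C-p_{A+C})^+\,dt\le\tfrac32\delta .$$

*Proof.* Let $g=\max(|A|,|C|)$ and $s=\min(|A|,|C|)$. Given $|A|$ and $|C|$, the variable $|A+C|$ equals $g+s$ or $g-s$ with equal probability. Hence $E|A+C|=Eg$, which is the identity.

For the estimate, note that
$$\mathbf 1_{|A|>t}+\mathbf 1_{|C|>t}-\mathbf 1_{|A+C|>t}=\mathbf 1_{s>t}+\mathbf 1_{g>t}-\mathbf 1_{|A+C|>t}.$$
The integral over $t$ of the positive part is at most $s+(g-|A+C|)^+$, whose mean is $\frac32\delta$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* Put $D_v=Q_v-Q_v'$. Let $G_v=\sum_cD_c$, summed over the children of $v$, with $G_v=0$ at a leaf. The summands are symmetric and integrable. They are independent because the scheme is asynchronous. Define
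$$\delta_v=\sum_cE|D_c|-E|G_v|\ge0 .$$
Add the $D_c$ one at a time and apply Lemma 5 at each step. The values of $\delta$ sum to $\delta_v$, so
$$\int_0^\infty\Big(\sum_cp_c-p_{G_v}\Big)^+dt\le\tfrac32\delta_v .\tag{8}$$

Next, $D_v-G_v=X_v(0)-X_v'(0)$, and therefore $E|D_v-G_v|\le2H_v$. It follows that $\int_0^\infty|p_{G_v}-p_v|\,dt\le2H_v$. Together with (8), this gives
$$\int_0^\infty\varepsilon_v\,dt\le\tfrac32\delta_v+2H_v .\tag{9}$$

The same bound on $E|D_v-G_v|$ gives
$$E|D_v|\le\sum_cE|D_c|-\delta_v+2H_v .$$
When we sum this over all nodes, each $E|D_v|$ with $v\ne o$ cancels, leaving
$$E|D_o|+\sum_v\delta_v\le2H .\tag{10}$$

Since $\int_0^\infty p_o\,dt=E|D_o|$, inequalities (9) and (10) yield
$$\int_0^\infty\Big(p_o+\sum_v\varepsilon_v\Big)dt\le E|D_o|+\tfrac32\sum_v\delta_v+2H\le5H .\qquad∎$$
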